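# SECOND ORDER ACCURACY, UP TO A LOGARITHM, OF MARKOV CHAIN APPROXIMATIONS FOR THE AVERAGE COST PROBLEM WITH A NONDEGENERATE DIFFUSION MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the error made when the minimum average cost per unit time of a controlled diffusion is computed from a Markov chain with step $h$. The diffusion is uniformly nondegenerate, both drift and covariance may be controlled, and the data are $C^{1,1}$ in the state. The state space is a torus, or a rectangle with normal reflection on whose faces the normal and tangential noises are uncorrelated. Every chain that is consistent to second order has error $O(h^2\log(1/h))$, although the value function need not have a third derivative. The exponent 2 cannot be improved. Chains consistent to first order have error $O(h)$, and the same bounds hold for discounted costs, uniformly in the state. No regularity of the optimal control or of the transition probabilities is assumed.

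## 1. Introduction

Let $w(\cdot)$ be a Wiener process in $R^d$ and $\mathscr U$ a compact metric space. Consider the system

$$dx=f(x,u)\,dt+\sigma(x,u)\,dw, \tag{1}$$

confined to a bounded state space as in Section 2. Write $a=\sigma\sigma'/2$. The minimum average cost per unit time is

$$\bar\gamma=\inf\ \limsup_{t\to\infty}\frac1t\,E\int_0^t k(x_s,u_s)\,ds, \tag{2}$$

where the infimum is over all non-anticipative $\mathscr U$-valued controls.

Kushner [1] proposed to compute $\bar\gamma$ from the corresponding problem for a finite Markov chain. He showed that the optimal chains have stationary controlled diffusions as weak limits, and that these limits are at least as good as a class of continuous feedback controls. The method is developed in [2]. Weak convergence does not say how accurate the computed cost $\bar\gamma^h$ is, and that is our subject.

If the value function $V$ had four bounded derivatives, a chain built from central differences would have error $O(h^2)$. But the minimizing control may jump, and $V$ can fail to be $C^3$ even for analytic data. For a nondegenerate diffusion with controlled covariance, the general theory gives $V\in C^{2,\nu}$ with a small $\nu>0$.

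The known error bounds, mostly for discounted, finite time or exit time costs, reflect this difficulty. Krylov's smoothing method [3] gives $h^{1/2}$ for difference schemes with Lipschitz data [4], and $h^{2/3}$ in the nondegenerate case [5]. Barles and Jakobsen [6] treat general monotone schemes. Dong and Krylov [7] have sharper bounds for certain schemes when the coefficients do not depend on $x$. Caffarelli and Souganidis [8] obtain a small power of $h$ without convexity. These papers allow rougher data or more general equations than we do. We know of no earlier general bound close to second order when the covariance is controlled, however smooth the data.

We assume uniform nondegeneracy, $C^{1,1}$ data, and one of the two boundary conditions of Section 2. For every chain that is consistent to second order, we then prove (Theorem 2)

$$|\bar\gamma^h-\bar\gamma|\le C\,h^2\log(1/h). \tag{3}$$

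So the lack of smoothness of $V$ costs at most a logarithm. The degenerate diffusions and the controlled sticky boundaries allowed in [1] are not treated.

The proof uses the gap $g(x,u)\ge0$ by which $u$ fails to attain the minimum in the dynamic programming equation. Smoothing $V$ turns $g$ into a local average of $g$. In the method of [3], only the sign of this average is used. We keep its size, and use two facts.

(i) The fourth derivatives of the smoothed $V$ are bounded, apart from lower order terms, by an integral of $g(\cdot,u)$ against a kernel with tail $|z|^{-d-2}$. This holds for every $u$. A smoothing kernel with the same tail therefore gains more than the discretization loses. This gives the lower bound for $\bar\gamma^h$.

(ii) At every point there is a control whose gap is much smaller on a small ball than on a larger one, up to a controlled error. A smoothing kernel with a negative tail then gives the upper bound.

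Sections 2 and 3 describe the model and its dynamic programming equation, and Section 4 the chains. Facts (i) and (ii) are proved in Sections 5 and 6. They are combined in Section 7, and the error bounds follow in Section 8.

## 2. The Bounded State Space Model

Two models are treated together.

**(P)** The data have period 2 in each coordinate, and $\bar G$ is the corresponding torus.

**(R)** $\bar G=[0,1]^d$, and (1) is reflected instantaneously in the normal direction at the faces. Other rectangles reduce to this one by scaling the coordinates.

We assume throughout:

**(A1)** *The functions $a,f,k$ are continuous on $\bar G\times\mathscr U$. For each $u$, their $C^{1,1}(\bar G)$ norms are at most $K$, and $K^{-1}I\le a\le KI$.*

**(A2)** *In case (R), $a_{ij}(x,u)=0$ whenever $j\ne i$ and $x_i\in\{0,1\}$.*

Condition (A2) holds if $a$ is diagonal, as it is for the chain written out in [1]. By interpolation, (A1) makes the first $x$-derivatives of the data jointly continuous. We may take $\sigma=(2a)^{1/2}$. With $a:M=\sum a_{ij}M_{ij}$, the generator is

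$$\mathscr L^u\psi=a(x,u):D^2\psi+f(x,u)\cdot D\psi .$$

Call a function on $R^d$ *symmetric* if it is periodic in case (P), or even about every plane $x_i\in Z$ in case (R).

In case (R), extend the data to $R^d$ by reflection. Across a plane $x_i\in Z$, the functions $f_i$ and $a_{ij}=a_{ji}$, $j\ne i$, are odd, and all the others are even. By (A2), the extended $a$ and $k$ are Lipschitz. The function $f_i$ may jump across these planes, but $\partial_i\psi$ vanishes on them if $\psi$ is symmetric. Hence $f\cdot D\psi$ is Lipschitz for each symmetric $\psi\in C^2$, with constant at most $C\|\psi\|_{C^2}$.

The letters $C,c$ denote positive constants depending only on $d$, $K$ and the constant $K_0$ of Section 4. Further dependence is shown by a subscript. The ball of radius $s$ about $x$ is $B_s(x)$, and $B_s=B_s(0)$.

## 3. The Dynamic Programming Equation

We use three results of the Evans–Krylov and Krylov–Safonov theories. In each of them, the ellipticity constants are those of (A1).

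**(F1)** ([9]; [10], Chapter 8.) There is a $\nu\in(0,1)$, depending only on $d,K$, with the following property. Let $a(\cdot,u)$ and $b(\cdot,u)$ be bounded in $C^\nu$, uniformly in $u$. Then the equation $\min_u[a:D^2v+b]=0$ in $B_1$, with continuous boundary values, has a unique solution in $C(\bar B_1)\cap C^2(B_1)$, and

$$\|v\|_{C^{2,\nu}(B_{1/2})}\le C\big(\sup|v|+\sup_u\|b(\cdot,u)\|_{C^\nu}\big).$$

Here $C$ also depends on the $C^\nu$ bound for $a$.

**(F2)** ([10], Theorems 6.6 and 8.1.) Let $F$ be a concave, uniformly elliptic function of a symmetric matrix. If $v\in C^2(B_1)$ and $|F(D^2v(y))|\le b|y|$ for a constant $b$, then

$$|D^2v(0)|\le C(\sup|v|+b).$$

The normalization $F(0)=0$ used in [10] is obtained by subtracting $t|y|^2/2$ from $v$, where $F(tI)=0$. Touching $v$ from above and below by paraboloids shows that $|t|\le C(\sup|v|+b)$.

**(F3)** ([10], Proposition 2.9 and Theorem 4.8.) Call a continuous $v$ a *subsolution* if $\sup\{a:D^2v\mid K^{-1}I\le a\le KI\}\ge0$ in the viscosity sense, and a *supersolution* if $-v$ is a subsolution. Locally uniform limits of subsolutions are subsolutions. A nonnegative subsolution in $B_1$ satisfies

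$$\sup_{B_{1/4}}v\le C\int_{B_{1/2}}v .$$

There is a $p_0>0$, depending only on $d,K$, such that a nonnegative supersolution in $B_{2t}$ satisfies

$$\Big(|B_t|^{-1}\int_{B_t}v^{p_0}\Big)^{1/p_0}\le C\inf_{B_t}v .$$

**Lemma 1.** *The cost $\bar\gamma$ does not depend on the initial state. There is a symmetric $V$ with $\|V\|_{C^{2,\nu}}\le C$ and*

$$\min_u\,[\mathscr L^uV+k]=\bar\gamma. \tag{4}$$

*For $\beta>0$, the minimum $V_\beta(x)$ of $E_x\int_0^\infty e^{-\beta s}k(x_s,u_s)\,ds$, extended symmetrically, has $\|V_\beta\|_{C^{2,\nu}}\le C_\beta$. It solves (4) with $\beta V_\beta$ on the right.*

**Proof.** For periodic Lipschitz data, both equations are known to have $C^{2,\nu}$ solutions, the right side of (4) being an unknown constant ([11], [9]). The solutions are unique, apart from a constant added to $V$. The maximum principle bounds $V_\beta$ and the constant in (4), and Harnack's inequality bounds the oscillation of $V$. These bounds use only ellipticity and the suprema of the data. The $C^{2,\nu}$ bounds follow from (F1) and interpolation. This settles existence in case (P).

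In case (R), multiply $f_i$ by $\chi_n(x_i)=\min(1,n\,\mathrm{dist}(x_i,Z))$. The data are now periodic and Lipschitz, and the solution $V_n$ is symmetric by uniqueness. We have $|\chi_n'(t)|\le1/\mathrm{dist}(t,Z)$, and $\partial_iV_n=0$ for $x_i\in Z$. Therefore

$$\|\chi_nf_i\,\partial_iV_n\|_{C^\nu}\le C\|V_n\|_{C^{1,\nu}},$$

uniformly in $n$ and $u$. So (F1) and interpolation give a uniform $C^{2,\nu}$ bound, and a subsequence converges to a solution.

Apply Itô's formula to the solution. The reflection terms vanish by symmetry, so no control does better than the asserted cost. That cost is approached by choosing a minimizer in the equation at closely spaced times and holding it in between, because the bracket in (4) is uniformly continuous. Q.E.D.

## 4. Discretization

Let $G_h\subset\bar G$ be finite. A controlled chain on $G_h$ is given by transition probabilities $p^h(x,y|u)$ and mean holding times $\Delta t^h(x,u)$. They are Borel in $u$, and $\inf\Delta t^h>0$ for each $h$. We use exponential holding times, as in Interpolation 2 of [1]. The generator is

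$$\mathscr L_h^u\psi(x)=\sum_y\frac{p^h(x,y|u)}{\Delta t^h(x,u)}\,[\psi(y)-\psi(x)].$$

Let $\bar\gamma^h(x)$ and $V_\beta^h(x)$ be the infima of the average and discounted costs of this process, started at $x$, with cost rate $k$. Nothing is assumed about its recurrence classes.

The chain is *consistent to order* $\kappa\in\{1,2\}$ if the following holds.

**(A3)** *For all $x\in G_h$, $u\in\mathscr U$ and smooth symmetric $\psi$,*

$$|\mathscr L_h^u\psi(x)-\mathscr L^u\psi(x)|\le K_0h^\kappa\max_{1\le j\le\kappa+2}\ \sup_{B_{K_0h}(x)}|D^j\psi|.$$

Define

$$\varepsilon_h=h\quad(\kappa=1),\qquad \varepsilon_h=h^2\log(1/h)\quad(\kappa=2).$$

*Examples.* Let $1/h$ be an integer and $G_h$ the grid of mesh $h$. In case (R), a step leaving $\bar G$ is folded back by reflection, which does not change the value of a symmetric function.

Suppose first that $a$ is diagonal. The one-sided differences of [1] give the rates $a_{ii}/h^2+f_i^\pm/h$ for the steps $\pm he_i$, and Taylor's formula gives (A3) with $\kappa=1$. Central differences give the rates $a_{ii}/h^2\pm f_i/2h$. These are positive for small $h$, and (A3) holds with $\kappa=2$.

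For general $a$, the lemma of Motzkin and Wasow [12] gives $a-I/2K=\sum_e b_e\,ee'$ with $b_e\ge0$. The sum is over a finite set of nonzero integer vectors that depends only on $d,K$. Use the rates $b_e/h^2$ for the steps $\pm he$, and add $1/(2Kh^2)\pm f_i/2h$ for the steps $\pm he_i$. Then (A3) holds with $\kappa=2$, however irregularly the $b_e$ depend on $x$. So second order chains always exist.

## 5. Estimates for the Smoothed Value Function

In Sections 5 to 7 we subtract the right side of (4) from $k$. Thus

$$g(x,u):=\mathscr L^uV(x)+k(x,u)\ge0,\qquad\min_ug(x,u)=0. \tag{5}$$

The function $g$ is bounded. The discounted problem takes the same form with $k-\beta V_\beta$ in place of $k$. This cost satisfies (A1) with a constant depending on $\beta$.

Fix a smooth radial probability density $\phi$, supported in $B_{3/4}$ and positive on $\bar B_{1/2}$. Put $\phi_s(z)=s^{-d}\phi(z/s)$ and $V_s=\phi_s*V$. Each $V_s$ is smooth and symmetric.

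Fix $x\in\bar G$. Let $\rho$ be its distance to $\partial G$ in case (R), and let $\rho=1$ in case (P). For $0<s\le4$ define

$$\omega(s)=s+\sup_{|z|\le s}|D^2V(x+z)-D^2V(x)|,\qquad E(s)=s\,\omega(s)+s\,1_{\{s>\rho\}},\qquad\lambda(s)=\log\frac{10}{s+\rho}.$$

The next three quantities depend also on $u$:

$$g_s=\int\phi_s(z)\,g(x+z,u)\,dz,\qquad I_j(s)=\int_{B_1}\frac{g(x+z,u)}{(s+|z|)^{d+j}}\,dz,\qquad\Theta(s)=\lambda(s)+I_1(s).$$

The functions $\omega,E$ are nondecreasing, and $\lambda,I_j,\Theta$ are nonincreasing. Also $\lambda\ge\log2$. Replacing $s$ by $s/N$ multiplies $I_j$ and $\Theta$ by at most $C_N$. All estimates below are uniform in $x$ and $u$.

*Freezing the coefficients.* Let $\mathscr A=a(x,u):D^2$, an operator with constant coefficients. For $|z|\le4$ we can write

$$g(x+z,u)=\mathscr AV(x+z)+\ell_u(z)+e_u(z),\qquad|e_u(z)|\le CE(|z|). \tag{6}$$

Here $\ell_u$ is affine, its coefficients are bounded and continuous in $u$, and $\ell_u(0)=f(x,u)\cdot DV(x)+k(x,u)$.

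Indeed, the function to be expanded is

$$[a(x+z,u)-a(x,u)]:D^2V(x+z)+(f\cdot DV+k)(x+z,u).$$

It differs from its value at $z=0$ by at most $C|z|$. If $\rho=0$, take $\ell_u$ constant. If $\rho>0$, Taylor's formula gives an affine $\ell_u$ with error at most $C|z|\,\omega(|z|)$ for $|z|\le\rho$, and the error is at most $C|z|$ elsewhere.

Since $\phi$ is even, $|DV_s(x)-DV(x)|\le Cs\,\omega(s)$. Integrating (6) against $\phi_s$ therefore gives

$$|\mathscr L^uV_s(x)+k(x,u)-g_s|\le CE(s). \tag{7}$$

**Lemma 2.** *For every $u$, $0<s\le4$ and $N\ge1$,*

$$\sup_{B_{Ns}(x)}|D^3V_s|\le C_N\Theta(s), \tag{8}$$

$$E(s)\le Cs^2\Theta(s)+s\,1_{\{s>\rho\}}, \tag{9}$$

$$\sup_{B_s(x)}|D^4V_s|\le C\Big[I_2(s)+\Theta(s)\log\frac8s+\frac1{s+\rho}\Big]. \tag{10}$$

**Proof.** We first show that, for $j=1,2$,

$$\sup_{B_{Ns}(x)}|D^{j+2}V_s|\le C_N\Big[1+I_j(s)+\int_{B_1}\frac{E(|z|)\,dz}{(s+|z|)^{d+j}}\Big]. \tag{11}$$

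This is trivial if $(N+1)s\ge1/2$, so suppose the contrary.

Let $\Gamma$ be the standard fundamental solution of $\mathscr A$, multiplied by a fixed cutoff that equals 1 on $B_{1/4}$ and is supported in $B_{1/2}$. Then

$$V=\Gamma*\mathscr AV+\zeta*V,$$

where $\zeta$ is smooth and compactly supported, with bounds independent of $x,u$. Moreover

$$|D^{j+2}(\phi_s*\Gamma)(z)|\le C(s+|z|)^{-d-j}.$$

For $|z|\ge2s$, this follows by putting all the derivatives on $\Gamma$. For $|z|<2s$, put one on $\Gamma$ and the rest on $\phi_s$, and use $|D\Gamma(z)|\le C|z|^{1-d}$.

The kernel $D^{j+2}(\phi_s*\Gamma)$ annihilates affine functions. By (6), we may therefore replace $\mathscr AV$ by $g-e_u$ in the resulting formula for $D^{j+2}V_s(x+y)$. If $|y|\le Ns$, only points $x+z$ with $|z|<1$ contribute, and $s+|y-z|\ge(s+|z|)/(N+1)$. Since $g\ge0$, this proves (11).

We have $\omega(t)\le Ct^\nu$. So for $j=1$ the last integral in (11) is at most

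$$C\int_0^1\frac{\omega(t)}t\,dt+C\int_\rho^1\frac{dt}{s+t}\le C\lambda(s).$$

This proves (8).

Next let $s\le1$ and $y\in\bar B_s(x)$. The function

$$F(M)=\min_u\,[a(y,u):M+(f\cdot DV+k)(y,u)]$$

is concave and uniformly elliptic. By (5) and the Lipschitz bounds of Section 2, $|F(D^2V(y'))|\le C|y'-y|$. Let $Q$ be any quadratic polynomial. Apply (F2) to $V-Q$, rescaled from $B_s(y)$, and to $F(\cdot+D^2Q)$. This bounds $|D^2V(y)-D^2Q|$ for each such $y$, and gives

$$\omega(s)\le C\Big[s+s^{-2}\sup_{B_{2s}(x)}|V-Q|\Big].$$

Let $0<\eta<1$. On $B_{2s}(x)$, the function $V-V_{\eta s}$ differs from a constant by at most $C\eta^2s^2\omega(3s)$. On the same ball, by (8), $V_{\eta s}$ differs from its second order Taylor polynomial at $x$ by at most $C_\eta s^3\Theta(s)$. Hence

$$\omega(s)\le C\eta^2\omega(4s)+C_\eta s\,\Theta(s).$$

Fix $\eta$ so that $C\eta^2\le1/8$. Then

$$\frac{\omega(s)}s\le\frac12\,\frac{\omega(4s)}{4s}+C\Theta(s).$$

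Iterate until the scale lies in $(1,4]$, where $\omega(s)/s$ is bounded. Since $\Theta$ is nonincreasing and bounded below, we obtain $\omega(s)\le Cs\,\Theta(s)$. This proves (9).

Finally, for $j=2$ and $s\le1$, the last integral in (11) is at most

$$C\Big[\frac{E(s)}{s^2}+\int_s^1\frac{E(t)}{t^3}\,dt\Big]\le C\Big[\Theta(s)\log\frac8s+\frac1{s+\rho}\Big],$$

by (9). This proves (10), which is trivial for $s>1$. Q.E.D.

## 6. Choice of a Control

For the upper bound on $\bar\gamma^h$ we must supply the chain with a control. It will be one whose gap is relatively small on a whole neighborhood of $x$.

The next lemma treats the frozen equation. As in the proof of the Evans–Krylov theorem ([10], Chapter 6), the weak Harnack inequality is applied to second derivatives of the solution. Here we need decay of a single gap relative to its own size, which may be far smaller than the oscillation of the Hessian.

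**Lemma 3.** *Given $\theta>0$, there is an $N\ge8$, depending only on $\theta,d,K$, with the following property. Let the matrices $a(u)$, with $K^{-1}I\le a(u)\le KI$, and the affine functions $\ell_u$ be continuous in $u$. Let $v\in C^2(B_1)$, put*

$$q(y,u)=a(u):D^2v(y)+\ell_u(y),$$

*and suppose that $\min_uq(y,u)=0$ on $B_1$. Then there is a $u$ such that*

$$\sup_{B_{1/N}}q(\cdot,u)\le\theta\int_{B_{1/2}}q(y,u)\,dy .$$

**Proof.** We first check that each $q(\cdot,u)$ is a subsolution. Let $\sigma_1,\dots,\sigma_d$ be the columns of $a(u)^{1/2}$, and let $v^t(y)$ be the average of the $2d$ values $v(y\pm t\sigma_i)$. Since $q\ge0$ and each $\ell_{u'}$ is affine,

$$a(u'):D^2v^t(y)+\ell_{u'}(y)\ge0\quad\text{for all }u'.$$

Choosing $u'$ with $q(y,u')=0$ gives $a(u'):D^2(v^t-v)(y)\ge0$. Thus $v^t-v$ is a subsolution. As $t\to0$, the functions $2d(v^t-v)/t^2+\ell_u$ converge locally uniformly to $q(\cdot,u)$. This proves the assertion.

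Put $m(t,u)=\sup_{B_t}q(\cdot,u)$. By (F3), it suffices to find $u$ with $m(1/N,u)\le\theta'm(1/4,u)$, where $\theta'=\theta/C$. Suppose instead that

$$m(1/N,u)>\theta'\,m(1/4,u)\quad\text{for every }u. \tag{12}$$

In particular, $m(1/N,u)>0$ for every $u$.

The constants and all the functions $q(\cdot,u)$ lie in the span of $1$, the $y_i$ and the $\partial_i\partial_jv$. This span has dimension less than

$$n=2+d+d(d+1)/2 .$$

We shall find $n$ linearly independent functions in it.

Put $\delta=1/(2\,n!)$. By (F3), there is an $\eta\in(0,1)$ with the following property: a nonnegative supersolution in $B_{2t}$, whose infimum over $B_t$ is at most $\eta$, exceeds $\delta$ on less than a fraction $1/n$ of $B_t$. Choose an integer $p\ge1$ with $(1-\eta)^p\le\theta'$, and then $N$ with $\log(N/4)\ge p^n\log2$.

Starting from $[t_0,t_0']=[1/N,1/4]$, we construct nested intervals $[t_j,t_j']$, points $y_j\in B_{t_{j-1}}$ and controls $u_j$, for $1\le j\le n$. With

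$$w_j=1-q(\cdot,u_j)/m(t_j',u_j),$$

they will satisfy

$$\log(t_j'/t_j)=p^{-j}\log(N/4),\qquad m(t_j,u_j)\ge(1-\eta)\,m(t_j',u_j), \tag{13}$$

$$w_j(y_j)=1,\qquad w_i(y_j)\le\delta\quad(i<j). \tag{14}$$

Note that (13) implies $t_j'\ge2t_j$.

Suppose this has been done for the indices less than $j$. For $i<j$, the function $w_i$ is a nonnegative supersolution in $B_{t_i'}\supset B_{2t_{j-1}}$. Its infimum over $B_{t_{j-1}}\supset B_{t_i}$ is at most $\eta$, by (13). By the choice of $\eta$, some $y_j\in B_{t_{j-1}}$ has $w_i(y_j)\le\delta$ for all $i<j$. Choose $u_j$ with $q(y_j,u_j)=0$.

Now divide $[t_{j-1},t_{j-1}']$ into $p$ intervals of equal logarithmic length. If the inequality in (13) failed on all of them, we would have

$$m(1/N,u_j)\le(1-\eta)^p\,m(1/4,u_j),$$

contrary to (12). Let $[t_j,t_j']$ be an interval on which it holds. This completes the construction.

Each $y_j$ lies in each $B_{t_i'}$, so the matrix $(w_i(y_j))$ has entries in $[0,1]$. By (14), its diagonal entries are 1, and the entries above the diagonal are at most $\delta$. Every permutation other than the identity uses an entry above the diagonal. The determinant is therefore at least $1-n!\,\delta>0$. So $w_1,\dots,w_n$ are linearly independent, a contradiction. Q.E.D.

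We return to the notation of Section 5.

**Lemma 4.** *Given $\theta>0$, there is an $N\ge 8$, depending only on $\theta,d,K$, such that for every $x$ and $0<R\le1$, some control $u$ satisfies*

$$g_{R/N}\le\theta R^2I_2(R)+C_NE(R). \tag{15}$$

**Proof.** With $\ell_u$ as in (6), use (F1) to solve

$$\min_uq(z,u)=0\ \text{ in }B_R,\qquad q(z,u)=a(x,u):D^2v(z)+\ell_u(z),$$

with $v(z)=V(x+z)$ on $\partial B_R$. By (5) and (6), $V(x+\cdot)$ satisfies the same equation up to an error $CE(R)$. Comparison with the functions $V(x+z)\pm CE(R)(R^2-|z|^2)$ gives

$$|V(x+z)-v(z)|\le CR^2E(R)\quad\text{in }B_R.$$

Integrating by parts twice, we find that for $s\le R$ and every $u$,

$$\Big|g_s-\int\phi_s(z)\,q(z,u)\,dz\Big|\le C(R/s)^2E(R). \tag{16}$$

Apply Lemma 3 to $v(Ry)/R^2$, with a number $\theta_1\le1$ in place of $\theta$. Since $\phi\ge c$ on $B_{1/2}$, there is a $u$ with

$$\int\phi_{R/N}\,q(\cdot,u)\le C\theta_1\int\phi_R\,q(\cdot,u).$$

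By (16), $g_{R/N}\le C\theta_1g_R+C_NE(R)$. Finally, $g_R\le CR^2I_2(R)$. Taking $\theta_1$ small gives (15). Q.E.D.

## 7. Comparison Functions for the Chain

**Theorem 1.** *Assume (A1)–(A3), and let $k$ be normalized as in (5). There is an $h_0>0$, depending only on $d,K,K_0$, such that the following holds for $h\le h_0$. There are functions $W^-,W^+$ with $|W^\pm-V|\le C\varepsilon_h$, and a feedback $u^h:G_h\to\mathscr U$, such that on $G_h$*

$$\mathscr L_h^uW^-(x)+k(x,u)\ge-C\varepsilon_h\quad\text{for all }u, \tag{17}$$

$$\mathscr L_h^uW^+(x)+k(x,u)\le C\varepsilon_h\quad\text{for }u=u^h(x). \tag{18}$$

**Proof.** We use a small constant $\theta$, the corresponding $N$ of Lemma 4, and large constants $H\ge1$ and $M\ge N\max(1,K_0)$. They will be fixed in this order. Put

$$R=Mh,\qquad r=R/N,\qquad\varepsilon=R\quad(\kappa=1),\qquad\varepsilon=HR^2\log(1/R)\quad(\kappa=2).$$

For small $h$ we have $R\le1/H$, $\log(1/R)\ge1$, and in both cases

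$$HR^2\log(1/R)\le\varepsilon\le R. \tag{19}$$

On the scales $R\le s\le4$, define the measure

$$\tau(ds)=(R^2s^{-3}+\varepsilon s^{-2})\,ds .$$

Its mass $|\tau|$ lies in $[1/4,2]$. Set

$$U^-=\frac1{|\tau|}\int V_s\,\tau(ds),\qquad U^+=(1+|\tau|)\,V_r-\int V_s\,\tau(ds).$$

In each formula the weights add up to 1. Since $|V_s-V|\le Cs^2$, (19) gives

$$|U^\pm-V|\le C\varepsilon. \tag{20}$$

Fix $x\in G_h$ and $u$, and write

$$T=R^2I_2(R)+\varepsilon I_1(R),\qquad S=\frac{R^2}{R+\rho}+\varepsilon\lambda(R).$$

The quantity $T\ge0$ measures what is gained by smoothing. The quantity $S$ does not depend on $u$, and it is $O(\varepsilon)$ away from the boundary.

*The gain.* Let $|z|<1$ and $t=\max(R,2|z|)$. For $t\le s\le2t$ we have $\phi_s(z)\ge ct^{-d}$. Since $t\le2(R+|z|)$ and $g\ge0$, it follows that

$$\int g_s\,\tau(ds)\ge c_0T, \tag{21}$$

where $c_0>0$ depends only on $d$.

*The error from freezing the coefficients.* By (9),

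$$\int E(s)\,\tau(ds)\le C\int_R^4\Big(\frac{R^2}s+\varepsilon\Big)\Theta(s)\,ds+\int_{\max(R,\rho)}^4\Big(\frac{R^2}{s^2}+\frac\varepsilon s\Big)ds .$$

The last integral is at most $2S$. By (19),

$$\int_R^4\frac{R^2}s\,\Theta(s)\,ds\le CR^2\log(1/R)\,\Theta(R)\le\frac CH(T+S).$$

Next, $\int_R^4I_1(s)\,ds\le CI_0(R)$. Splitting the integral defining $I_0$ at $|z|=1/H$, and using the boundedness of $g$, we get

$$I_0(R)\le\frac2H\,I_1(R)+C_H .$$

Also $\varepsilon\int_R^4\lambda(s)\,ds\le4S$ and $\varepsilon\le CS$. Together these bounds give

$$\int E(s)\,\tau(ds)\le\frac CH\,T+C_HS. \tag{22}$$

At the smallest scales, (9) and (19) give

$$E(r)\le E(R)\le\frac{CT}{\log(1/R)}+CS. \tag{23}$$

*The error from discretization.* Let $r\le s\le4$, so that $K_0h\le s$. The first two derivatives of $V_s$ are bounded by $C$. By (A3), (8), (10) and monotonicity in $s$, the quantity $|(\mathscr L_h^u-\mathscr L^u)V_s(x)|$ is at most

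$$Ch\,\Theta(r)\quad(\kappa=1),\qquad Ch^2\Big[I_2(r)+\Theta(r)\log\frac8r+\frac1{r+\rho}\Big]\quad(\kappa=2).$$

Replacing $r$ by $R$ costs a factor $C_N$. Since $h=R/M$, the definition of $\varepsilon$ gives in both cases

$$|(\mathscr L_h^u-\mathscr L^u)V_s(x)|\le\frac{C_N}M\,(T+S). \tag{24}$$

*Absorbing the errors.* By (7), (21), (22) and (24), for every $u$,

$$|\tau|\,(\mathscr L_h^uU^-+k)\ge\Big(c_0-\frac CH-\frac{C_N}M\Big)T-C_{N,H}\,S .$$

Let $u^h(x)$ be the control supplied by Lemma 4. For $u=u^h(x)$, the same estimates together with (15) and (23) give

$$\mathscr L_h^uU^++k\le\Big(3\theta-c_0+\frac CH+\frac{C_N}M+\frac{C_N}{\log(1/R)}\Big)T+C_{N,H}\,S .$$

Take $\theta=c_0/12$, which fixes $N$. Then take $H$ and $M$ large, and finally $h$ small. The coefficient of $T$ is then positive in the first inequality and negative in the second. Thus

$$\mathscr L_h^uU^-+k\ge-CS\quad\text{for all }u,\qquad\mathscr L_h^uU^++k\le CS\quad\text{for }u=u^h(x). \tag{25}$$

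In case (P) we have $S\le C\varepsilon\le C\varepsilon_h$, and we take $W^\pm=U^\pm$.

*The boundary layer.* In case (R) it remains to remove $S$ near the faces. The reason this is possible is the one behind estimate (24) of [1]: a process with nondegenerate normal noise spends little time in a thin layer. Define

$$\varpi(t)=(R^2+\sin^2\pi t)^{1/2},\qquad P(t)=\frac{R^2}{\varpi(t)}+\varepsilon\log\frac{10}{\varpi(t)} .$$

The function $P$ is smooth, positive, even and of period 1. The function $\varpi$ is comparable to $R+\mathrm{dist}(t,Z)$, with $|\varpi'|\le C$ and $|\varpi''|\le C/\varpi$. Hence, using (19),

$$S\le C\sum_iP(x_i),\qquad\bar P:=\int_0^1P\le C\varepsilon,\qquad|P'|\le\frac{CP}R,\qquad|P''|\le\frac{CP}{R^2}.$$

Let $b$ be the even function of period 1 with $b''=P-\bar P$ and $b(0)=0$. Then $|b|+|b'|\le C\varepsilon$. The function $\Psi(x)=\sum_ib(x_i)$ is symmetric, and

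$$\mathscr L^u\Psi\ge K^{-1}\sum_iP(x_i)-C\varepsilon .$$

Since $|(\log P)'|\le C/R$ and $K_0h\le R$, we have $P(y_i)\le CP(x_i)$ for $y\in B_{K_0h}(x)$. So (A3) gives

$$|(\mathscr L_h^u-\mathscr L^u)\Psi(x)|\le\frac CM\sum_iP(x_i)+C\varepsilon,$$

with $C$ independent of $M$. If $M$ was chosen large enough, it follows that

$$\mathscr L_h^u\Psi\ge cS-C\varepsilon\quad\text{for all }u.$$

Take $W^-=U^-+C_1\Psi$ and $W^+=U^+-C_1\Psi$, with $C_1$ large. The theorem now follows from (20) and (25). Q.E.D.

## 8. The Rate of Convergence

**Theorem 2.** *Consider model (P) or (R), and assume (A1)–(A3). There are $C$ and $h_0$, depending only on $d,K,K_0$, such that for $h\le h_0$,*

$$\max_{x\in G_h}|\bar\gamma^h(x)-\bar\gamma|\le\begin{cases}Ch,&\kappa=1,\\ Ch^2\log(1/h),&\kappa=2.\end{cases}$$

*For each $\beta>0$, the same bound holds for $\max_{G_h}|V_\beta^h-V_\beta|$, with $C$ and $h_0$ depending also on $\beta$.*

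**Proof.** Apply Theorem 1 with the cost $k-\bar\gamma$, and let $\xi^h(\cdot)$ denote the chain. Under any control, Dynkin's formula and (17) give

$$E_x\int_0^tk(\xi_s^h,u_s)\,ds\ge(\bar\gamma-C\varepsilon_h)\,t-2\sup|W^-| .$$

Under the feedback $u^h$, (18) shows that the same expectation is at most $(\bar\gamma+C\varepsilon_h)\,t+2\sup|W^+|$. Divide by $t$ and let $t\to\infty$.

For the discounted problem, apply Theorem 1 with the cost $k-\beta V_\beta$. Since $|W^\pm-V_\beta|\le C_\beta\varepsilon_h$, we get

$$\mathscr L_h^uW^--\beta W^-+k\ge-C_\beta\varepsilon_h\quad\text{for all }u,$$

$$\mathscr L_h^uW^+-\beta W^++k\le C_\beta\varepsilon_h\quad\text{for }u=u^h(x).$$

Dynkin's formula for $e^{-\beta t}W^\pm(\xi_t^h)$ now yields

$$W^--C_\beta\varepsilon_h/\beta\le V_\beta^h\le W^++C_\beta\varepsilon_h/\beta .$$

Q.E.D.

One aim of [1] was to obtain information about the process beyond its cost. Because our constants are uniform in $k$, the rate carries over to stationary distributions.

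Let $\mathscr M$ be the set of probability measures $\mu$ on $\bar G\times\mathscr U$ with $\int\mathscr L^u\psi\,d\mu=0$ for all symmetric $\psi\in C^2$. Let $\mathscr M^h$ be the set of stationary state and control distributions of the chain, that is, the probability measures on $G_h\times\mathscr U$ with $\int\mathscr L_h^u\psi\,d\mu^h=0$ for all $\psi$. Let $\mathscr F$ be the set of continuous $F(x,u)$ with $\|F(\cdot,u)\|_{C^{1,1}}\le1$ for each $u$.

**Theorem 3.** *Under the assumptions of Theorem 2, for $h\le h_0$ and each $\mu^h\in\mathscr M^h$ there is a $\mu\in\mathscr M$ with*

$$\sup_{F\in\mathscr F}\Big|\int F\,d\mu-\int F\,d\mu^h\Big|\le C\varepsilon_h. \tag{26}$$

*If the rates $p^h/\Delta t^h$ are continuous in $u$, then conversely each $\mu\in\mathscr M$ satisfies (26) for some $\mu^h\in\mathscr M^h$.*

**Proof.** Let $\bar\gamma(F)$ be the minimum average cost for the cost rate $F$. We have

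$$\bar\gamma(F)=\min_{\mu\in\mathscr M}\int F\,d\mu .$$

Indeed, integrating (4) shows that no $\mu\in\mathscr M$ does better. Weak limits of the time averaged state and control distributions under nearly optimal controls belong to $\mathscr M$, and this gives the opposite inequality.

Integrating (17) against $\mu^h$ gives $\int F\,d\mu^h\ge\bar\gamma(F)-C\varepsilon_h$. Therefore

$$\sup_{F\in\mathscr F}\ \min_{\mu\in\mathscr M}\int F\,d(\mu-\mu^h)\le C\varepsilon_h .$$

The set $\mathscr M$ is convex and weakly compact, and $\mathscr F$ is convex. By the minimax theorem we may exchange the supremum and the minimum. Since $\mathscr F=-\mathscr F$, this gives (26).

For the converse, the continuity assumption makes $\mathscr M^h$ weakly compact. Integrate (18) against an invariant distribution of the chain under $u^h$. For each $\mu\in\mathscr M$, this gives

$$\min_{\mu^h\in\mathscr M^h}\int F\,d\mu^h\le\bar\gamma(F)+C\varepsilon_h\le\int F\,d\mu+C\varepsilon_h .$$

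The minimax theorem applies again. Q.E.D.

**Remarks.** If $\mu^h$ minimizes the cost over $\mathscr M^h$, then the measure $\mu$ in (26) has cost within $C\varepsilon_h$ of $\bar\gamma$. So the computed stationary averages of all $F\in\mathscr F$ agree, to within $C\varepsilon_h$, with those of a single nearly optimal element of $\mathscr M$.

The exponent 2 in Theorem 2 cannot be improved, even for analytic data. In model (P), take $d=1$, $a=1$, $f=0$, $\mathscr U=[-1,1]$ and $k(x,u)=u\sin2\pi x$. Then $\bar\gamma=-2/\pi$ and $V''=\bar\gamma+|\sin2\pi x|$, so $V\notin C^3$. The nearest neighbor chain has the uniform invariant distribution. If $1/h$ is even,

$$\bar\gamma^h=-h\sum_{j=1}^{1/h}|\sin2\pi jh|=-2h\cot\pi h=\bar\gamma+\frac{2\pi}3h^2+O(h^4).$$

The logarithm in (3) enters through the second moment of a kernel with tail $h^2|z|^{-d-2}$. We have not determined whether it can be removed.
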